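\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\feas}{\Phi_{\mathrm{feas}}}
\newcommand{\obj}{\Phi_{\mathrm{obj}}}
\newcommand{\solu}{\Phi_{\mathrm{solu}}}
\newcommand{\Dfold}{\calD_{\mathrm{foldable}}}
\newcommand{\Dsolu}{\calD_{\mathrm{solu}}}
\newcommand{\GNN}{\calF_{\mathrm{GNN}}}
\newcommand{\Meas}{\mathrm{Meas}}

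\title[On Representing MILPs by One Polynomial GNN]{On Representing Mixed-Integer Linear Programs by One Polynomial Graph Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph neural networks (GNNs) cannot decide the feasibility of every mixed-integer linear program (MILP). Chen, Liu, Wang, Lu, and Yin proved that they can nevertheless approximate the feasibility, the optimal value, and an optimal solution of unfoldable MILPs. Their proof rests on the equivalence of GNNs with the Weisfeiler--Lehman test and on invariant and equivariant Stone--Weierstrass theorems. We give a short proof that needs none of these. We write down one network, in which every vertex replaces its data by the list of their monomials. Comparing coefficients shows that its pooled features determine an unfoldable MILP up to reordering, and only the output layer remains to be chosen. The conclusion is stronger than the original: the representation is exact outside a set of arbitrarily small measure, for any finite Borel measure. Finite datasets, sets of finite Lebesgue measure, and random features are three special cases.
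\end{abstract}

\maketitle

\section{Introduction}

A mixed-integer linear program (MILP) asks for the minimum of a linear function over those points of a polyhedron at which prescribed coordinates are integers. Solvers for such problems depend on many heuristic decisions, and there is much interest in learning these decisions from data. Since the work of Gasse et al.\ \cite{Gasse}, a common model has been a graph neural network (GNN) run on the bipartite graph of constraints and variables.

Chen, Liu, Wang, Lu, and Yin \cite{MILP} studied what this model can express. They found a feasible MILP and an infeasible one that no GNN tells apart, and they isolated a class of instances, the \emph{unfoldable} ones, on which this cannot happen. Their main theorem says that GNNs approximate the feasibility, the optimal value, and an optimal solution of unfoldable MILPs, both on finite datasets \cite[Theorems 4.2--4.4]{MILP} and on sets of finite measure \cite[Theorems A.2--A.4]{MILP}. Following \cite{Abboud,Sato}, they treat the remaining instances by adding random features.

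Their proof imports three theorems from a companion paper on linear programs \cite[Theorems 4.2, 4.3, and E.1]{LP}. The first identifies the \emph{\textbf{separation power}} of GNNs with that of the Weisfeiler--Lehman (WL) test, as in \cite{Morris,Xu}. The other two turn separation power into \emph{\textbf{representation power}}. One applies the Stone--Weierstrass theorem on a quotient space, and the other applies an equivariant generalization from \cite{AL}. This machinery is needed because the network that separates two instances depends on the pair, so that many networks have to be combined. This raises a question:
\begin{equation}\tag{Q}\label{Q}
\text{Can one explicit GNN separate all unfoldable MILPs, and their variables, at once?}
\end{equation}

\medskip
\paragraph{\textbf{Related works}}
The theory of \cite{MILP} has been extended to strong branching \cite{Branch} and to quadratic objectives \cite{QP}. We know of no earlier proof of its main theorem that avoids the route just described. Gonon, Meyer-Brandis, and Weber \cite{Gonon} approximate measurable invariant and equivariant functions in probability by a related architecture. They assume that the input features, for instance random ones, already distinguish the vertices, which need not be true of an unfoldable MILP.

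The ingredients of our proof are known. Maps that send distinct points to independent vectors go back to Borsuk \cite{Borsuk}. Sums of monomials encode multisets in \cite{Zaheer,Maron}, weighted sums are studied in \cite{Amir}, and a single network with the power of the WL test on continuous features appears in \cite{FSW}. Recovering the matrix by linear independence is the idea of \cite[Lemma A.9]{MILP}, where the hash functions are tailored to a pair of instances. Factoring a function through a separating map is standard \cite[Proposition 1.3]{DG}, and treating equivariant maps entry by entry is a theme of \cite{Pacini}. What we add is a way of combining these ideas in which the three imported theorems are never needed.

\medskip
\paragraph{\textbf{Our contributions}}
\begin{itemize}[leftmargin=*]
\item (One network) We answer \eqref{Q} with the parameter-free network \eqref{eq:net}. Its analysis consists of comparing coefficients three times.
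\item (One theorem) Choosing only the output layer gives Theorem~\ref{thm:main}, which contains the main theorem of \cite{MILP} with equality in place of approximation. Scalar and vector outputs have the same proof. We quote only the theorems of Lusin and Tietze, and for finite datasets neither is needed.
\item (Random features) The results on random features are special cases of the same theorem. One of them, \cite[Theorem 5.3]{MILP}, needs a corrected statement on foldable instances, which we provide.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:net} introduces the network. Sections~\ref{sec:unfold} and~\ref{sec:random} state the results for unfoldable MILPs and for random features, and Section~\ref{sec:conclude} concludes. Section~\ref{sec:net} and Appendix~\ref{app:unfold} contain the whole proof of Theorem~\ref{thm:main}. Appendix~\ref{app:random} treats random features, and Appendix~\ref{app:solu} checks that the MILP characteristics satisfy the hypotheses of the theorem.

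\section{Preliminaries}\label{sec:prelim}

The setting is that of \cite{MILP}. Fix $m,n\geq1$ and consider
\begin{equation}\label{eq:milp}
\min_{x\in\bR^n}\ c^\top x\quad\text{s.t.}\quad Ax\circ b,\quad \ell\leq x\leq u,\quad x_j\in\bZ\ \text{ whenever }\tau_j=1.
\end{equation}
Here $A\in\bR^{m\times n}$, $\circ\in\{\leq,=,\geq\}^m$, and $\tau\in\{0,1\}^n$. The values $\ell_j=-\infty$ and $u_j=+\infty$ are allowed.

\subsection{MILPs as bipartite graphs}
The graph of \eqref{eq:milp} has constraint vertices $V=\{v_1,\dots,v_m\}$, variable vertices $W=\{w_1,\dots,w_n\}$, and weight $A_{ij}$ between $v_i$ and $w_j$. The input features are $h_i^V=(b_i,\circ_i)\in\calH^V$ and $h_j^W=(c_j,\ell_j,u_j,\tau_j)\in\calH^W$. An \emph{instance} is thus a point $P$ of
\[
\calX=\bR^{m\times n}\times(\calH^V)^m\times(\calH^W)^n.
\]
Encode $\leq,=,\geq$ as $-1,0,1$, a finite bound $a$ as $(a,0)$, and an infinite bound as $(0,1)$. After padding with zeros, $\calH^V$ and $\calH^W$ become closed subsets of a common Euclidean space, with the topology used in \cite{MILP}. Theorem~\ref{thm:main} uses nothing else about them. We write $\Meas$ for the product measure on $\calX$ built from Lebesgue measure on real values and counting measure on the discrete ones.

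\subsection{Message-passing graph neural networks}
A GNN with $L$ layers starts from $s_i^0=p^0(h_i^V)$ and $t_j^0=q^0(h_j^W)$, and for $l=1,\dots,L$ computes
\begin{equation}\label{eq:gnn}
s_i^l=p^l\Big(s_i^{l-1},\sum_j A_{ij}f^l(t_j^{l-1})\Big),\qquad
t_j^l=q^l\Big(t_j^{l-1},\sum_i A_{ij}g^l(s_i^{l-1})\Big).
\end{equation}
It then forms the \emph{pooled features} $\bar s=\sum_i s_i^L$ and $\bar t=\sum_j t_j^L$. A network in the class $\GNN$ outputs the number $r(\bar s,\bar t)$. A network in $\GNN^W$ outputs the vector with entries $r(\bar s,\bar t,t_j^L)$. As in \cite{MILP}, the maps $p^l,q^l,f^l,g^l$ and the \emph{readout} $r$ are arbitrary continuous maps into Euclidean spaces.

\subsection{The target mappings}\label{sec:targets}
For $\sigma=(\sigma_V,\sigma_W)\in S_m\times S_n$, let $\sigma*P$ be the instance obtained by renaming $v_i$ as $v_{\sigma_V(i)}$ and $w_j$ as $w_{\sigma_W(j)}$. For $y\in\bR^n$, put $(\sigma_Wy)_{\sigma_W(j)}=y_j$. Given $Y\subset\calX$, we call $\Phi:Y\to\bR$ \emph{invariant} if $\Phi(\sigma*P)=\Phi(P)$, and $\Phi:Y\to\bR^n$ \emph{equivariant} if $\Phi(\sigma*P)=\sigma_W\Phi(P)$, whenever $P$ and $\sigma*P$ both lie in $Y$. Networks in $\GNN$ are invariant and networks in $\GNN^W$ are equivariant.

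Let $\obj(P)\in[-\infty,+\infty]$ be the infimum in \eqref{eq:milp}. Let $\Dsolu$ be the set of feasible instances with finite bounds, and $\Dfold$ the set of foldable instances (Definition~\ref{def:fold}). There are four \emph{targets}:
\begin{enumerate}[label=(\roman*)]
\item the indicator $\feas$ of feasibility, on $\calX$;
\item the indicator of $\obj\in\bR$, on $\calX$;
\item the optimal value $\obj$, on $\obj^{-1}(\bR)$;
\item the optimal solution $\solu$ selected in \cite{MILP}, on $\Dsolu\setminus\Dfold$.
\end{enumerate}
The first three are clearly invariant. Appendix~\ref{app:solu} recalls the definition of the fourth, checks that it is equivariant, and shows that all four are Borel.

\section{One Network Reconstructs the Instance}\label{sec:net}

Put $N=2\max(m,n)$. For a real vector $z$ of any dimension, let $\mu(z)$ be the list of all monomials of degree less than $N$ in the coordinates of $z$, including the constant $1$. The list contains the coordinates themselves, so $\mu$ is injective. Our network is \eqref{eq:gnn} with $p^l=q^l=\mu$ and $f^l=g^l=\mathrm{id}$:
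\begin{equation}\label{eq:net}
\begin{aligned}
s_i^0&=\mu(h_i^V),&\qquad s_i^l&=\mu\Big(s_i^{l-1},\sum_jA_{ij}t_j^{l-1}\Big),\\
t_j^0&=\mu(h_j^W),& t_j^l&=\mu\Big(t_j^{l-1},\sum_iA_{ij}s_i^{l-1}\Big).
\end{aligned}
\end{equation}
From now on $s_i^l,t_j^l$ denote its features on an instance $P$, and hats refer to a second instance $\hat P$.

\begin{lemma}\label{lem:basic}
The network \eqref{eq:net} has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The feature of a vertex determines its input feature, its earlier features, and the weighted sums it has received.
\item For each $l$, the distinct vectors among $t_1^l,\dots,t_n^l,\hat t_1^l,\dots,\hat t_n^l$ are linearly independent. The same holds for the $s_i^l,\hat s_i^l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $\mu$ is injective. The vectors in (b) are $\mu(z_1),\dots,\mu(z_k)$ for some $k\leq N$ distinct points. For each $\alpha$, the polynomial
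\begin{equation}\label{eq:lagrange}
z\mapsto\prod_{\beta\neq\alpha}\frac{\langle z-z_\beta,\,z_\alpha-z_\beta\rangle}{\|z_\alpha-z_\beta\|^2}
\end{equation}
has degree less than $N$, so it is a linear function of $\mu(z)$. It equals $1$ at $z_\alpha$ and $0$ at the other points, which proves independence.
\end{proof}

Once the variables have distinct features, one more layer records the whole instance.

\begin{lemma}\label{lem:recon}
Let $L\geq1$, and suppose that $t_1^{L-1},\dots,t_n^{L-1}$ are distinct. If $P$ and $\hat P$ have the same pooled features at level $L$, then $\hat P=\sigma*P$ for some $\sigma$ such that $\hat t_k^L=t_j^L$ holds only for $k=\sigma_W(j)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(b), we may compare coefficients in $\sum_i s_i^L=\sum_i\hat s_i^L$ and in $\sum_jt_j^L=\sum_j\hat t_j^L$. Every vector occurs equally often on the two sides, so there is $\sigma$ with
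\[
\hat s^L_{\sigma_V(i)}=s_i^L,\qquad \hat t^L_{\sigma_W(j)}=t_j^L\qquad\text{for all }i,j.
\]
By Lemma~\ref{lem:basic}(a), matched vertices have the same input feature, the same feature at level $L-1$, and the same last weighted sum. Hence, for every $i$,
\[
\sum_jA_{ij}\,t_j^{L-1}=\sum_j\hat A_{\sigma_V(i),\sigma_W(j)}\,t_j^{L-1}.
\]
The $t_j^{L-1}$ are distinct, hence independent, so $A_{ij}=\hat A_{\sigma_V(i),\sigma_W(j)}$. Thus $\hat P=\sigma*P$. The $t_j^L$ are also distinct, by Lemma~\ref{lem:basic}(a), and this gives the last assertion.
\end{proof}

\section{Exact Representation of Unfoldable MILPs}\label{sec:unfold}

Some hypothesis on the instances is necessary. In the example of \cite[Lemma 3.2]{MILP}, one minimizes $\sum_jx_j$ over $x\in\{0,1\}^6$, subject to $x_j+x_k=1$ for every edge $jk$ of a hexagon, or of two disjoint triangles. Only the first problem is feasible. In both, all constraints carry the same feature, all variables carry the same feature, and every row and column of $A$ sums to $2$. By induction on $l$, every GNN therefore computes the same features on both. The following definition excludes such instances.

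\begin{definition}[{Foldable MILP, \cite[Definition A.1]{MILP}}]\label{def:fold}
Partition each of $V$ and $W$ into classes. The partition is \emph{equitable} if any two vertices in one class have the same input feature and the same total edge weight to each class on the other side. An instance is \emph{foldable} if it has an equitable partition with a class of size at least two, and \emph{unfoldable} otherwise.
\end{definition}

Remark~\ref{rem:wl} checks that this agrees with the definition by the WL test, which is also given in \cite{MILP}. Unfoldable instances satisfy the hypothesis of Lemma~\ref{lem:recon}.

\begin{lemma}\label{lem:distinct}
If $P$ is unfoldable and $L=m+n-1$, then $t_1^{L-1},\dots,t_n^{L-1}$ are distinct.
\end{lemma}

The readout therefore receives everything it needs to know, and we obtain our main result.

\begin{theorem}\label{thm:main}
Let $Y\subset\calX$ be a Borel set of unfoldable instances and $\nu$ a finite Borel measure on $Y$. Let $\Phi$ be a Borel map on $Y$ that is invariant (respectively, equivariant). For every $\epsilon>0$ there is $F$ in $\GNN$ (respectively, $\GNN^W$) such that
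\[
\nu\big(\{P\in Y:F(P)\neq\Phi(P)\}\big)<\epsilon.
\]
One can take $F$ to be the network \eqref{eq:net} with $m+n-1$ layers, followed by a suitable readout.
\end{theorem}

Two choices of $\nu$ give the two forms of the main theorem of \cite{MILP}. In both corollaries, $\Phi$ is any of the four targets of Section~\ref{sec:targets}.

\begin{corollary}\label{cor:finite}
For every finite set $\calD$ of unfoldable instances in the domain of $\Phi$, some GNN equals $\Phi$ on $\calD$.
\end{corollary}

\begin{corollary}\label{cor:meas}
Let $X$ be a measurable set of unfoldable instances in the domain of $\Phi$, with $\Meas(X)<\infty$. For every $\epsilon>0$, some GNN $F$ satisfies
\[
\Meas\big(\{P\in X:F(P)\neq\Phi(P)\}\big)<\epsilon.
\]
\end{corollary}

These imply \cite[Theorems 4.2--4.4]{MILP} and \cite[Theorems A.2--A.4]{MILP}, respectively. Where we have equality, those theorems ask that the test $F>1/2$ reproduce targets (i) and (ii), and that $F$ be within a given $\delta$ of targets (iii) and (iv). The proofs are in Appendix~\ref{app:unfold}.

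\section{General MILPs via Random Features}\label{sec:random}

Draw $\omega$ uniformly from $\Omega=[0,1]^m\times[0,1]^n$ and append one coordinate of $\omega$ to the feature of each vertex. A \emph{random GNN} $F(P,\omega)$ is a GNN over the feature spaces $\calH^V\times[0,1]$ and $\calH^W\times[0,1]$. Almost surely the enlarged instance is unfoldable, so Theorem~\ref{thm:main} applies to it.

\begin{theorem}\label{thm:random}
Let $\calD\subset\calX$ be finite and let $\Phi$ be invariant or equivariant on $\calD$. For every $\epsilon>0$ there is a random GNN $F$ such that
\[
\bP\big(F(P,\omega)\neq\Phi(P)\big)<\epsilon\qquad\text{for all }P\in\calD.
\]
\end{theorem}

Targets (i)--(iii) give \cite[Theorems 5.1 and 5.2]{MILP}. We also obtain \cite[Theorem 5.3]{MILP} for $\solu$ and for every equivariant extension of it. That theorem is printed for all finite $\calD\subset\obj^{-1}(\bR)$, although $\solu$ is defined only on $\Dsolu\setminus\Dfold$. No choice of optimal solutions makes it true in that generality.

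\begin{remark}\label{rem:hexagon}
Let $P$ be the hexagon instance of Section~\ref{sec:unfold}. Its optimal solutions are $x=(0,1,0,1,0,1)$ and $x'=(1,0,1,0,1,0)$. Rotating the hexagon by one step fixes $P$, preserves the law of $\omega$, and exchanges $x$ and $x'$. For any random GNN with vector output, equivariance therefore gives
\[
\bP\big(\|F(P,\omega)-x\|\leq1\big)=\bP\big(\|F(P,\omega)-x'\|\leq1\big).
\]
The two events are disjoint because $\|x-x'\|=\sqrt6>2$, so each has probability at most $1/2$. See \cite{Sym} for the corresponding obstruction without random features.
\end{remark}

The remedy is to let the optimal solution depend on $\omega$.

\begin{theorem}\label{thm:randomsolu}
Let $\calD\subset\calX$ be a finite set of instances, each having an optimal solution. For every $\epsilon>0$ there is a random GNN $F$ such that
\[
\bP\big(F(P,\omega)\text{ is an optimal solution of }P\big)>1-\epsilon\qquad\text{for all }P\in\calD.
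\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:random}.

\section{Conclusion}\label{sec:conclude}

The representation theorem of \cite{MILP} follows from the fact that one polynomial network loses no information about an unfoldable MILP. The target, the data, and the tolerance affect only the readout. Like the original, this is a statement about expressive power and not about efficiency. The network \eqref{eq:net} is very wide, and exact equality relies on the freedom to choose any continuous readout.

\appendix

\section{Proofs for Section~\ref{sec:unfold}}\label{app:unfold}

\begin{proof}[Proof of Lemma~\ref{lem:distinct}]
Let $\Pi_l$ partition each of $V$ and $W$ according to the features at level $l$. By Lemma~\ref{lem:basic}(a), $\Pi_{l+1}$ refines $\Pi_l$. The number of classes lies between $2$ and $m+n$, so $\Pi_{l+1}=\Pi_l$ for some $l\leq m+n-2$.

If $v_i$ and $v_{i'}$ share a class of this partition, then $s_i^{l+1}=s_{i'}^{l+1}$. By Lemma~\ref{lem:basic}(a), they have the same input feature, and
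\[
\sum_jA_{ij}\,t_j^l=\sum_jA_{i'j}\,t_j^l.
\]
Comparing coefficients by Lemma~\ref{lem:basic}(b) shows that $v_i$ and $v_{i'}$ have the same total weight to each class in $W$. The same argument applies with $V$ and $W$ exchanged, so $\Pi_l$ is equitable. As $P$ is unfoldable, its classes are singletons, and so are those of its refinement $\Pi_{m+n-2}$.
\end{proof}

We use two classical facts.
\begin{itemize}[leftmargin=*]
\item \emph{Lusin's theorem} \cite[Theorem 1.14]{EG}. Let $\nu$ be a finite Borel measure on a Borel subset $Y$ of a Euclidean space, let $\Phi:Y\to\bR^k$ be Borel, and let $\epsilon>0$. There is a compact $K\subset Y$ such that $\nu(Y\setminus K)<\epsilon$ and $\Phi|_K$ is continuous.
\item \emph{Tietze's theorem} \cite[Theorem 35.1]{Munkres}. A continuous real function on a closed subset of $\bR^k$ extends continuously to $\bR^k$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
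Take $K$ from Lusin's theorem and run \eqref{eq:net} with $L=m+n-1$. It suffices to find a readout for which $F=\Phi$ on $K$.

Suppose that $\Phi$ is equivariant. On the compact space $Z=K\times\{1,\dots,n\}$, define the continuous maps
\[
\Psi(P,j)=(\bar s,\bar t,t_j^L),\qquad \phi(P,j)=\Phi(P)_j.
\]
If $\Psi(P,j)=\Psi(\hat P,k)$, then Lemmas~\ref{lem:distinct} and~\ref{lem:recon} give $\hat P=\sigma*P$ and $k=\sigma_W(j)$, whence $\phi(P,j)=\phi(\hat P,k)$. Therefore $\phi=r\circ\Psi$ for a function $r$ on the compact set $\Psi(Z)$. This function is continuous, because $r^{-1}(C)=\Psi(\phi^{-1}(C))$ is compact for every closed $C\subset\bR$. Its Tietze extension is the required readout.

If $\Phi$ is invariant, drop the index $j$ and argue in the same way with $Z=K$, $\Psi=(\bar s,\bar t)$, and $\phi=\Phi$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:finite} and~\ref{cor:meas}]
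For the first, let $\nu$ be counting measure on $Y=\calD$ and take $\epsilon=1$. For the second, choose a Borel set $Y\subset X$ with $\Meas(X\setminus Y)=0$ and let $\nu$ be the restriction of $\Meas$ to $Y$. The target is Borel by Lemma~\ref{lem:borel}.
\end{proof}

Corollary~\ref{cor:finite} needs no analysis at all. With $K=\calD$ the set $\Psi(Z)$ is finite, and polynomials of the form \eqref{eq:lagrange} interpolate $r$ on it.

\begin{remark}\label{rem:wl}
The WL test of \cite{MILP} is the recursion \eqref{eq:gnn} with injective hash functions in place of the continuous maps. In \cite[Definition 4.1]{MILP}, an instance is foldable if some two vertices on the same side receive equal colors at every level of every run. This agrees with Definition~\ref{def:fold}. Indeed, by induction on $l$, the colors of every run are constant on the classes of an equitable partition. Conversely, \eqref{eq:net} is itself a run, and by the proof of Lemma~\ref{lem:distinct} it separates the vertices on each side when only the partition into singletons is equitable.
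\end{remark}

\section{Proofs for Section~\ref{sec:random}}\label{app:random}

Let $\Omega'$ be the set of $\omega\in\Omega$ with distinct coordinates, so that $\bP(\Omega')=1$. Put $Y=\calD\times\Omega'$, and let $\nu$ be the product of counting measure and $\bP$. Every member of $Y$ is unfoldable, since its input features are distinct. So for every invariant or equivariant Borel map $\widetilde\Phi$ on $Y$, Theorem~\ref{thm:main} gives a random GNN with
\begin{equation}\label{eq:random}
\sum_{P\in\calD}\bP\big(F(P,\omega)\neq\widetilde\Phi(P,\omega)\big)<\epsilon.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $\widetilde\Phi(P,\omega)=\Phi(P)$ in \eqref{eq:random}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:randomsolu}]
We sort by $\omega$, solve, and undo the sorting. This is the usual device of canonicalization; see, e.g., \cite{Kaba}. Fix an optimal solution $x(Q)$ for each instance $Q$ that is a reordering of a member of $\calD$. For $\omega\in\Omega'$, let $\rho\in S_m\times S_n$ be the unique reordering that makes both blocks of $\omega$ increasing, and put
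\[
\widetilde\Phi(P,\omega)=\rho_W^{-1}\,x(\rho*P).
\]
This is an optimal solution of $P$, and it is locally constant on $Y$. Reordering $(P,\omega)$ by $\sigma$ replaces $\rho$ by $\rho\sigma^{-1}$ and leaves $\rho*P$ unchanged, so $\widetilde\Phi$ is equivariant. Now apply \eqref{eq:random}.
\end{proof}

\section{The Optimal Solution Mapping and Measurability}\label{app:solu}

\subsection{The optimal solution mapping}
We recall the definition from \cite[Appendix C]{MILP}. Rank the vertices on each side lexicographically by their input features, allowing ties. Then perform $m+n$ rounds of tie-breaking. In each round, a vertex lists the pairs (edge weight, rank of neighbor) over its nonzero edges in increasing order, and tied vertices are compared lexicographically by these lists.

Some round breaks no tie, and the classes of tied vertices then form an equitable partition. For unfoldable $P$, the result is therefore a strict order $w_{\pi(1)}<\dots<w_{\pi(n)}$. If also $P\in\Dsolu$, its feasible set is nonempty and compact. Then $\solu(P)$ is the unique feasible point that minimizes
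\begin{equation}\label{eq:lex}
(z_0,z_1,\dots,z_n)=(c^\top x,\,x_{\pi(1)},\dots,x_{\pi(n)})
\end{equation}
lexicographically. The ranking never refers to the names of the vertices, so $\solu$ is equivariant.

\subsection{Measurability}

\begin{lemma}\label{lem:borel}
The four targets are Borel maps with Borel domains.
\end{lemma}

\begin{proof}
Fix $\pi\in S_n$ and define $z_0,\dots,z_n$ by \eqref{eq:lex}. For $0\leq k\leq n$, $P\in\calX$, and $a=(a_0,\dots,a_{k-1})\in\bR^k$, let
\[
\psi_k(P,a)=\inf\{z_k:\ x\text{ is feasible for }P,\ z_i=a_i\text{ for all }i<k\}.
\]
The triples $(P,a,x)$ satisfying these constraints form a closed subset of a Euclidean space. For real $\alpha$, those that also satisfy $z_k<\alpha$ form a countable union of compact sets, and so does their projection $\{\psi_k<\alpha\}$. Hence $\psi_k$ is Borel. Since $\obj=\psi_0$ and feasibility means $\psi_0<+\infty$, this settles targets (i)--(iii) and shows that $\Dsolu$ is Borel.

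The set $\Dfold$ is closed, because equitability of each of the finitely many partitions is a system of linear equations. The order of the variables is determined by finitely many comparisons among $0$ and the entries of $P$. Thus the instances of $\Dsolu\setminus\Dfold$ with order $\pi$ form a Borel set. On this set, the recursion
\[
y_0=\psi_0(P),\qquad y_k=\psi_k(P,y_0,\dots,y_{k-1})\quad(1\leq k\leq n)
\]
defines real-valued Borel functions of $P$, and $\solu(P)_{\pi(k)}=y_k$ for $1\leq k\leq n$.
\end{proof}

\end{document}
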